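# Identifying clusters of related densities: sharp thresholds for mixtures of Pólya trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples drawn from several latent populations can be clustered by giving each population its own Pólya tree, so that the sample distributions vary nonparametrically around a cluster centroid. We determine how many observations per sample are needed to separate this variation from the differences between clusters. For $m$ clusters that differ at sufficiently many nodes of the tree, the worst-case answer is exactly $2m$. For locally linearly independent centroids and non-atomic sample distributions, we give a necessary and sufficient condition for two observations to be enough, whatever the number of clusters. The condition always holds when the concentration parameters are finite, and fails when two clusters have no internal variation. Thus within-cluster variation can itself identify the clusters. The identification is Lipschitz stable. As a consequence, a Dirichlet process mixture of hierarchical adaptive Pólya trees with vanishing total mass recovers the clusters from samples of size two, and estimates their centroid densities at the nearly minimax rate.

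## 1. Introduction

Many studies produce a large collection of samples, one for each patient, hospital or genomic site, and ask which of them come from the same population. The nested Dirichlet process of Rodríguez et al. (2008) groups samples whose distributions are identical. MacEachern (2008) pointed out that members of one population should only be expected to be similar. Christensen and Ma (2020) built a model of this kind, the Dirichlet process mixture of hierarchical adaptive Pólya trees (DPM-HAPT). Each of its clusters has an unknown centroid and an infinite-dimensional concentration parameter governing the variation around it.

This flexibility raises a basic question. A single Pólya tree can generate distributions close to any given one, so the clusters overlap completely, and a difference between two samples can be attributed to either level of the hierarchy. Are the clusters determined by the data, and from how many observations per sample? The theory of Christensen and Ma concerns a fixed number of samples within one cluster, and their evidence on clustering is numerical.

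Without within-cluster variation the answer is known. Vandermeulen and Scott (2019) showed that $m$ arbitrary clusters are identified from $2m-1$ observations per sample, and not always from fewer; see also Rabani et al. (2014). Three observations suffice for linearly independent clusters (Allman et al., 2009; Bonhomme et al., 2016). Two do not suffice in general (Hall and Zhou, 2003). Vandermeulen and Scott obtain identification from two under joint irreducibility, a condition that fails whenever the cluster densities are bounded above and away from zero.

Much less is known when the clusters vary. Wei and Nguyen (2022) treat hierarchical kernels, including some built from Dirichlet processes, with finite-dimensional parameters and sufficiently large samples. There is also a real obstruction: finite mixtures of Beta and Dirichlet distributions are not identifiable in general (see Nguyen and Gupta, 2026). We know of no earlier sharp threshold for clusters whose centroids and dispersions are both nonparametric.

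We show that the worst-case threshold for Pólya tree clusters is $2m$. An infinite-dimensional dispersion parameter in every cluster therefore costs exactly one observation. We then show that, away from the worst case, variation lowers the threshold from three to two. The reason is that a non-atomic Pólya tree records its centroid in the dependence between two observations, at every node where it varies. Finally, we use this fact to estimate the clusters and to prove posterior contraction.

Section 2 sets out the model. Section 3 states the identification results, and Section 4 their consequences for inference. Section 5 discusses limitations. The proofs are in the supplementary material.

## 2. Model

### 2.1. Reviewing the Pólya tree

Let $\Omega=(0,1]$. A *node* is a dyadic interval $A$, with length $|A|$ and children $A_\ell,A_r$. We write $L,R$ for the children of the root $\Omega$. Let $Q$ be a probability measure that charges every node, let $\tau(A)\in(0,\infty]$, and put

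$$\theta(A)=\frac{Q(A_\ell)}{Q(A)}\in(0,1),\qquad t(A)=\frac1{1+\tau(A)}\in[0,1).$$

We write $P\sim\mathrm{PT}(Q,\tau)$ when the splits $Y(A)=P(A_\ell)/P(A)$ are independent and

$$Y(A)\sim\mathrm{Beta}\big(\theta(A)\tau(A),\{1-\theta(A)\}\tau(A)\big).$$

If $\tau(A)=\infty$, this means $Y(A)=\theta(A)$. We call the distribution of $Y(A)$ the *node law*. Its moments are

$$\mathbb E\,Y^d=\theta\prod_{i=1}^{d-1}\frac{\theta+(i-\theta)t}{1+(i-1)t},\qquad d\ge1.\tag{1}$$

In particular $\operatorname{Var}Y=t\theta(1-\theta)$, and a node law is determined by its first two moments. The centroid is $\mathbb EP=Q$. Truncated trees, Dirichlet processes with base measure proportional to $Q$, and clusters without variation are all special cases.

### 2.2. Clusters of Pólya trees

Let $\phi_c=(Q_c,\tau_c)$, $c=1,\dots,m$, be distinct, and let $G=\sum_c w_c\delta_{\phi_c}$ have positive weights. We observe $k$ independent samples of size $n$:

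$$\phi^{(i)}\sim G,\qquad P_i\mid\phi^{(i)}\sim\mathrm{PT}(\phi^{(i)}),\qquad X_{i1},\dots,X_{in}\mid P_i\overset{iid}\sim P_i.\tag{2}$$

Write $\mu_G^{(n)}$ for the law of one sample. We call $G$ *identifiable from $n$ observations* if no other mixing measure $G'$ with at most $m$ atoms satisfies $\mu_{G'}^{(n)}=\mu_G^{(n)}$. The atoms of $G'$ may be arbitrary Pólya trees.

The bound on the number of atoms is unavoidable, because

$$\mathrm{Beta}(a,b)=\frac a{a+b}\mathrm{Beta}(a+1,b)+\frac b{a+b}\mathrm{Beta}(a,b+1).\tag{3}$$

This identity splits a varying cluster into two clusters that differ at a single node.

### 2.3. The Dirichlet process mixture prior

The DPM-HAPT gives the mixing measure a $\mathrm{DP}(\alpha H)$ prior. Under $H$, the parameters $\nu$ and $\tau$ have independent stochastically increasing shrinkage priors, and $Q\mid\nu\sim\mathrm{PT}(\mathrm{Uniform},\nu)$.

Each shrinkage prior assigns to the nodes states in $\{1,\dots,I\}$. The states form a Markov chain down the tree with a fixed upper triangular transition matrix $\Gamma$. Given the states, the concentrations are independent, with laws depending on the state. State $I$ is absorbing and gives the value $\infty$, and the other states give values in $(0,\infty)$. We assume the following.

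- **(P1)** Every state has positive probability at the root. For $i<I$, we have $0<\Gamma_{ii}<1/2$ and $\Gamma_{iI}>0$.
- **(P2)** For some constants $b,c>0$ and some state $i<I$ of the prior on $\tau$, the law of $t$ gives mass at least $c\eta^b$ to every subinterval of $(0,1)$ of length $\eta$.

The default transition matrix of Christensen and Ma satisfies the requirements in (P1). Condition (P2) asks that one state have full support; a uniform law for $t$ will do. The prior is used only in Theorem 4.

## 3. Theoretical results

Our first result requires no smoothness, no linear independence and no lower bound on the size of the differences between clusters. The clusters may even share a centroid.

**Theorem 1 (Worst-case threshold).** *For every $m\ge1$ there is a finite number $D(m)$ for which the following hold.*

*(a) If every two of $\phi_1,\dots,\phi_m$ have different node laws at $D(m)$ or more nodes, then $G$ is identifiable from $2m$ observations.*

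*(b) There are two mixing measures with $m$ atoms each, and no atom in common, that give the same law to $2m-1$ observations. Their $2m$ atoms differ pairwise at infinitely many nodes and generate absolutely continuous distributions almost surely.*

**Remark 1.** By (3), part (a) fails for every $n$ if clusters may differ at only one node. Its hypothesis holds whenever the clusters differ at infinitely many nodes. Since $D(m)$ is finite, it can also hold for truncated trees.

We next ask when pairs are enough. Call $G$ *regular* if:

- **(R1)** each $Q_c$ has a density $q_c$ bounded above and away from zero;
- **(R2)** each $\mathrm{PT}(\phi_c)$ is almost surely non-atomic;
- **(R3)** $q_1,\dots,q_m$ are linearly independent on every node.

Condition (R3) holds, for example, for linearly independent real-analytic densities. For the root split $Y=Y(\Omega)$ of cluster $c$, put

$$\rho_c=\frac{\mathbb E\,Y^2\;\mathbb E(1-Y)^2}{\{\mathbb E\,Y(1-Y)\}^2}\ge1 .$$

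Two clusters $c\ne c'$ are *twins* if $\rho_c=\rho_{c'}$ and, at every node other than the root, either their node laws coincide or $t_c(A)=t_{c'}(A)=0$. Below the root, twins differ only where neither of them varies.

**Theorem 2 (Identification from pairs).** *A regular mixing measure is identifiable from two observations if and only if no two of its clusters are twins. In particular, it is identifiable if all its concentration parameters are finite. It is not identifiable if $m\ge2$ and all of them are infinite.*

The last two claims follow from the first. Twins with finite concentrations would have the same conditional centroid on $L$, contrary to (R3), while any two clusters without variation are twins. No difference in dispersion is needed: all clusters may share one finite $\tau$.

**Remark 2.** Condition (R2) cannot be dropped. If the clusters are Dirichlet processes with a common total mass, the pair law depends on $G$ only through $\sum_c w_cQ_c\otimes Q_c$. It is then no more informative than the pair law without variation.

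The identification is stable. Let $\mathcal B$ be either the class $\mathcal I$ of intervals or the class of all Borel sets, and define

$$\Delta_{\mathcal B}(G,G')=\sup_{B,B'\in\mathcal B}\big|\mu_G^{(2)}(B\times B')-\mu_{G'}^{(2)}(B\times B')\big|.$$

**Theorem 3 (Stability).** *Let $G$ be regular and without twins. There are positive constants $\varepsilon_0$, $C$ and $C_A$, depending on $G$, with the following property. If $G'$ has at most $m$ atoms and $\Delta_{\mathcal I}(G,G')\le\varepsilon_0$, then it has exactly $m$ atoms. After relabelling them, for both choices of $\mathcal B$, every $c$ and every node $A$,*

$$|w_c-w_c'|+\sup_{B\in\mathcal B}|Q_c(B)-Q_c'(B)|\le C\Delta_{\mathcal B}(G,G'),$$

$$|t_c(A)-t'_c(A)|\le C_A\Delta_{\mathcal I}(G,G').$$

**Remark 3.** The pair law depends only on the first two moments of the splits. Theorems 2 and 3 therefore apply to the weights, centroids and split variances of any clusters with independent splits in $(0,1)$, whether or not these are Beta. Those parameters determine the coefficient of variation of $P(A)$ at every node, and so each cluster's dispersion function at every resolution.

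## 4. Inference for the clusters

Throughout this section $n\ge2$ is fixed and $k\to\infty$. The true $G$ is regular and without twins, and $m$ is unknown.

### 4.1. Minimum distance estimation

Measure the fit of a mixing measure by the largest difference, over rectangles, between its pair law and the empirical law of the $(X_{i1},X_{i2})$. Let $\hat m$ be the smallest number of atoms for which the infimum of this distance is below $k^{-1/3}$, with $\hat m=1$ if there is no such number. Let $\hat G$ attain that infimum to within $1/k$.

**Corollary 1 (Root-$k$ estimation).** *With probability tending to one, $\hat m=m$. After relabelling, the errors of $\hat G$ in the weights, in the centroid distribution functions (uniformly), and in each $t_c(A)$ are $O_P(k^{-1/2})$.*

### 4.2. Posterior contraction

Write $G'=\sum_{h\ge1}w'_h\delta_{\phi'_h}$ for a draw from the posterior, in stick-breaking order.

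**Theorem 4 (Posterior recovery).** *Suppose in addition that each $q_c$ is Hölder continuous with exponent $\gamma\in(0,1]$, and that $t_c(A)\le C|A|^\delta$ for some $\delta>0$ with $\delta\ge\gamma-1/2$. Use the DPM-HAPT under (P1) and (P2), with total mass $\alpha_k$ satisfying*

$$k^{1/(2\gamma+1)}\log k\le\log(1/\alpha_k)=o(k)$$

*for large $k$. Let $\varepsilon_k=k^{-\gamma/(2\gamma+1)}\log k$, and fix a finite set of nodes. The posterior probability of the following event tends to one in probability. The samples occupy exactly $m$ clusters, $\sum_{h>m}w'_h\le1/k$, and, after relabelling the first $m$ atoms,*

$$|w'_c-w_c|+\|q'_c-q_c\|_1+|t'_c(A)-t_c(A)|\le\varepsilon_k$$

*for all $c\le m$ and all $A$ in the fixed set.*

The choice $\alpha_k=\exp(-k/\log k)$ works for every $m$, $\gamma$ and $\delta$. Up to the logarithm, $\varepsilon_k$ is the minimax rate for estimating one $\gamma$-Hölder density from $k$ direct observations. Here it is attained from unlabelled pairs, each drawn from a different random density.

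## 5. Discussion

Clusters of distributions remain well defined when the variation within them is nonparametric. In the worst case they require one more observation per sample than clusters of identical distributions. In the regular case with finite concentrations they require one fewer.

The results have limits. The independence of splits along a known tree is what separates the two levels of variation, and dependence between splits may be read as additional clusters. Our value of $D(m)$ is very large, and we have not tried to optimize it. The constants in Theorem 3 depend on $G$, so the rates are not uniform over all regular mixtures.

Theorem 4 also requires a vanishing total mass. With a fixed total mass, Dirichlet process mixtures are inconsistent for the number of clusters even for standard parametric kernels (Miller and Harrison, 2014). We do not determine the behaviour of the DPM-HAPT in that case.

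## Supplementary material

### S1: Polynomials of a Pólya tree

Removing mixture components one at a time by products of test functions is a standard device (Vandermeulen and Scott, 2019; Tahmasebi et al., 2018). Used directly here, it costs two observations for each of up to $2m-1$ components. The arguments below reduce the total to $2m$.

Assign to each node a *degree* $d(A)\in\{0,1,\dots\}$, with finite total $|d|$. Let $p_A$ be a polynomial of degree at most $d(A)$, with $p_A=1$ where $d(A)=0$. Put

$$F=\prod_A P(A)^{d(A)}p_A\{Y(A)\}.$$

Since $P(A)Y(A)=P(A_\ell)$, this is a polynomial of degree $|d|$ in the masses of nodes. Its expectation under a mixture is therefore determined by $\mu^{(n)}_G$ whenever $|d|\le n$. By independence,

$$\mathbb E_\phi F=\prod_A\mathbb E_\phi\Big[Y(A)^{a(A)}\{1-Y(A)\}^{b(A)}p_A\{Y(A)\}\Big],\tag{S1}$$

where $a(A)=\sum_{A'\subseteq A_\ell}d(A')$ and $b(A)=\sum_{A'\subseteq A_r}d(A')$.

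Each factor is a positive constant times the mean of $p_A$ under a *tilted* node law. Tilting adds $(a(A),b(A))$ to the parameters of a Beta law and leaves a point mass unchanged. Distinct node laws thus remain distinct after tilting, and so have distinct pairs of first and second moments.

**Lemma 1.** *Let $N\ge1$ and $K\le2N$. For each $j=1,\dots,2N-1$, let $\lambda_{1j},\dots,\lambda_{Kj}$ be pairwise distinct node laws. Suppose that*

$$\sum_{c=1}^K z_c\prod_j\int p_j\,d\lambda_{cj}=0$$

*for all polynomials with $\sum_j\deg p_j\le2N$. Then $z=0$.*

*Proof.* We use induction on $N$. Suppose $z\neq0$, and discard indices so that every $z_c\ne0$. Constant polynomials show that $K\ge2$. Let $V_j\subseteq\mathbb R^K$ be the space of vectors $(\int p\,d\lambda_{cj})_c$ with $\deg p\le2$. It contains the constants and separates the indices $c$.

Suppose first that $\dim(V_j+V_{j'})\ge3$ for some $j,j'$, possibly equal. Then $N\ge2$, and some nonzero $f\in V_j+V_{j'}$ vanishes at two indices. The coefficients $z_cf(c)$ are not all zero, and at most $2N-2$ of them are nonzero. By linearity they satisfy the hypothesis with $N-1$ in place of $N$, on $2N-3$ of the remaining coordinates. This contradicts the induction hypothesis.

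Otherwise all the $V_j$ equal one two-dimensional space $V$, and every nonconstant vector in $V$ has distinct entries. If the means of the $\lambda_{cj}$ are nonconstant in $c$ for every $j$, then linear polynomials already generate $V$ in each coordinate. It follows that $z$ annihilates all polynomials of degree at most $2N-1$ in a vector with $K$ distinct entries, so $z=0$.

There remains the case where some coordinate has a common mean $\theta$. Its parameters $t_1,\dots,t_K$ are distinct, and $V=\operatorname{span}\{1,t\}$. Using quadratics in $N$ coordinates, we see that $z$ annihilates all polynomials in $t$ of degree at most $N$.

Using that one coordinate alone, $z$ also annihilates the moments (1) for $d\le2N$. As a function of $t$, the $d$th moment is rational with affine polynomial part. Its only possible poles are simple, at $t=-1/(i-1)$ for $2\le i\le d-1$. At such a point, the numerator factor with index $i'$ equals $(\theta i-i')/(i-1)$. The pole is therefore present exactly when $\theta i\notin\mathbb Z$. By partial fractions and induction on $d$, $z$ annihilates

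$$\frac1{1+(i-1)t}\qquad\text{for all }2\le i\le2N-1\text{ with }\theta i\notin\mathbb Z.$$

As $0<\theta<1$, at least one of any two consecutive values of $i$ qualifies. Choose $N-1$ qualifying values, and let $g(t)$ be the product of their denominators, which is positive on $[0,1)$. These fractions and the polynomials of degree at most $N$ span $\{p/g:\deg p\le2N-1\}$. This space interpolates arbitrary values at $K\le2N$ points, so $z=0$. ∎

### S2: The worst-case threshold

**Proof of Theorem 1(a): Sufficiency.** Let the atoms of $G$ differ pairwise at $D$ or more nodes, where $D$ will be taken large in terms of $m$. Suppose $G'\ne G$ has at most $m$ atoms and gives the same law to $2m$ observations. Write $G-G'=\sum_{c\in S}z_c\delta_{\phi_c}$, with distinct $\phi_c$ and nonzero $z_c$. Then $|S|\le2m$ and

$$\sum_c z_c\,\mathbb E_{\phi_c}F=0\qquad\text{whenever }|d|\le2m.\tag{S2}$$

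*Step 1: choosing a component.* Call two components *near* if they differ at fewer than $D/2$ nodes. Let $S_0\subseteq S$ consist of the atoms of $G$ in $S$. The other $m-|S_0|$ atoms of $G$ are also atoms of $G'$, so $|S\setminus S_0|\le|S_0|$.

No two members of $S_0$ are near, and each member of $S\setminus S_0$ is near at most one of them. Hence some $c_0\in S_0$ is near at most one other member of $S$. If there is such a member, *reserve* a node at which it differs from $c_0$.

*Step 2: deleting components.* At a given node, a *block* is a maximal subset of the current set $S$ sharing one node law. A *deletion* at an unused node removes a block that has at least two members and is not all of $S$. The node then becomes *used*. At most $m-1$ deletions can occur. After $u$ deletions,

$$1\le|S|\le2N,\qquad N=m-u.$$

Give degree two to every used node, and place any further degrees, totalling at most $2N$, on unused nodes. At a used node, the tilted law of the deleted block differs from that of every survivor. We can therefore choose a quadratic whose tilted mean is zero for that block and nonzero for every survivor. This choice depends on the degrees only through $(a(A),b(A))$. We always make it, so that only survivors contribute to (S2).

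If one component survives, (S2) is contradicted at once. It is also contradicted if two survive and differ at an unused node, since a quadratic at that node removes exactly one of them.

Now delete blocks not containing $c_0$, at unreserved nodes, for as long as possible. If at most two components survive, the preceding paragraph applies: a second survivor differs from $c_0$ either at the reserved node or at $D/2>m$ or more nodes.

Otherwise some survivor is not near $c_0$. At least $D/2-m$ unused and unreserved nodes then have more than one block. At each of them, all blocks other than that of $c_0$ are singletons. At least $4^{-m}(D/2-m)$ of these nodes have the same block containing $c_0$. If this block has two or more members, delete it at one of these nodes. In either case the survivors have pairwise distinct laws at the rest of these nodes.

Finally, make arbitrary deletions at unused nodes, including the reserved one, for as long as possible. We may assume that $K=|S|\ge2$ components survive. Every unused node is now either *constant*, with one law for all survivors, or *separating*, with $K$ different laws. There are at least $4^{-m}(D/2-m)-m$ separating nodes.

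*Step 3: two configurations.* Call a node *marked* if it is used or separating. The *slot* of a marked node is the child of its nearest marked strict ancestor in which it lies, or $\Omega$ if it has no such ancestor. Marked nodes with the same slot are disjoint.

Put $\ell=m+2m(2m+1)^{2m}$. If all nested chains of marked nodes had fewer than $\ell$ members, and all slots had fewer than $3m$, there would be at most $\sum_{i\le\ell}(6m)^i$ marked nodes. Choose $D=D(m)$ so large that the number of separating nodes exceeds this bound. Then there is either a chain of $2m(2m+1)^{2m}$ separating nodes or a slot with $2m$ separating nodes.

*Step 4: a chain.* Fix a survivor $c_1$. At a node of the chain, apply the tilt due to the used nodes, followed by a further tilt of $v\ge0$ on the side where the chain continues (either side at the last node).

For each survivor $c\ne c_1$, the resulting means of $c$ and $c_1$ agree for at most one $v$. Indeed, suppose the chain continues to the left. For $\mathrm{Beta}(a,b)$ and $\mathrm{Beta}(a',b')$, equality means $(a+v)b'=(a'+v)b$, which is not an identity in $v$. A tilted Beta mean is strictly monotone in $v$, so it equals the location of a point mass at most once. Two distinct point masses never agree. The other side is symmetric.

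At each node, record for every $c\ne c_1$ its forbidden value in $\{0,\dots,K-1\}$, if any. There are at most $(2m+1)^{2m}$ records, so some $K$ nodes share one. Give each of these nodes degree one. From the bottom up, their additional tilts are $v=0,\dots,K-1$.

Assign the $K-1$ survivors other than $c_1$ to different nodes, avoiding their forbidden values. This can be done greedily, since at least two nodes remain at each assignment. At the node assigned to $c$, take $p_A(y)$ to be $y$ minus the tilted mean of $c$. At the remaining node take $p_A=1$. The total degree is $2u+K\le2m$, and $c_1$ gives the only nonzero term of (S2). This is a contradiction.

*Step 5: a slot.* Choose $2N-1$ separating nodes $A_1,\dots,A_{2N-1}$ with the same slot. Given polynomials $p_j$ of total degree at most $2N$, give these nodes degrees $d(A_j)\ge\deg p_j$ summing to exactly $2N$.

A marked strict ancestor of one $A_j$ contains all of them in the same child. The tilts at all marked nodes are therefore independent of how the total $2N$ is divided. The factors of (S1) at unmarked nodes are positive and common to all survivors. Thus, for $c\in S$,

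$$\mathbb E_{\phi_c}F=g(d)\,e_c\prod_j\int p_j\,d\lambda_{cj}.$$

Here $g(d)>0$ does not depend on $c$, the numbers $e_c\ne0$ do not depend on $d$ or the $p_j$, and $\lambda_{cj}$ is the fixed tilted law at $A_j$. Lemma 1, applied to $z_ce_c$, contradicts (S2). ∎

**Proof of Theorem 1(b): Sharpness.** Let $n=2m-1$, $A_j=(0,2^{-j}]$ and $I_j=A_j\setminus A_{j+1}$ for $j\ge0$. For $s>0$, let $\phi(s)$ have uniform centroid, $\tau(A_j)=s2^{-j}$, and $\tau=\infty$ at all other nodes. Its draws are uniform on each $I_j$, and hence absolutely continuous. Different values of $s$ give different laws at every $A_j$.

Write $(x)_r=x(x+1)\cdots(x+r-1)$. The Beta moments telescope, so a given assignment of the observations that places $n_j$ of them in $I_j$ has probability

$$\frac{\prod_j(s|I_j|)_{n_j}}{(s)_n}.$$

Given the assignment, the law of the observations does not depend on $s$. The numerator is $s$ times a polynomial of degree $2m-2$. Take $0<s_1<\dots<s_{2m}$ and set

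$$z_c=\frac{(s_c)_n}{s_c\prod_{c'\ne c}(s_c-s_{c'})}.$$

A divided difference of order $2m-1$ annihilates polynomials of degree $2m-2$. Hence $\sum_c z_c\,\mu^{(n)}_{\phi(s_c)}=0$, and taking total masses gives $\sum_cz_c=0$. The signs of the $z_c$ alternate. Their positive and negative parts, normalized, are the required mixing measures. ∎

### S3: Identification from pairs

For a single Pólya tree, define

$$h(A)=\frac{\mathbb E\,P(A)^2}{Q(A)^2},\qquad \kappa(A)=\{1-t(A)\}h(A).$$

Writing $\theta,t$ for the parameters at $A$, equation (1) gives $h(\Omega)=1$ and

$$h(A_\ell)=\kappa(A)+\frac{t\,h(A)}{\theta},\qquad h(A_r)=\kappa(A)+\frac{t\,h(A)}{1-\theta}.\tag{S3}$$

For Borel sets $B\subseteq A_\ell$ and $B'\subseteq A_r$, independence of the splits gives

$$\mathbb E\,P(B)P(B')=\kappa(A)Q(B)Q(B').\tag{S4}$$

For $x\ne y$, let $\kappa(x,y)$ be the value of $\kappa$ at the smallest node containing both. Off the diagonal, the pair law is $\kappa(x,y)Q(dx)Q(dy)$. Under (R2) the diagonal has no mass. Since $\mathbb E\,P(A)P(B)=h(A)Q(A)Q(B)$ for Borel $B\subseteq A$, conditions (R1) and (R2) give

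$$\int\kappa(x,y)\,Q(dx\mid A)=h(A)\qquad\text{for Lebesgue almost every }y\in A.\tag{S5}$$

For nodes $A\subseteq L$ and $A'\subseteq R$, put

$$\Lambda_c(A,A')=\frac{\kappa_c(A)\kappa_c(A')}{\kappa_c(\Omega)^2}.$$

**Lemma 2.** *Under (R1) and (R2), two clusters with the same function $\Lambda$ are twins.*

*Proof.* Mark the quantities of the second cluster with a tilde. Fixing $A'$ shows that $\tilde\kappa=r\kappa$ on all nodes within $L$, for some $r>0$. By (S5) for the second cluster,

$$\int\kappa(x,y)\,\tilde Q(dy\mid L)=\tilde h(L)/r\qquad\text{for almost every }x\in L.\tag{S6}$$

Integrating against $Q(dx\mid L)$ and using (S5) gives $\tilde h(L)=rh(L)$.

For a node $A\subseteq L$, integrate (S6) against $Q(dx\mid A_\ell)$ and against $Q(dx\mid A_r)$, and subtract. Points $y\notin A$ contribute nothing, because $\kappa(x,y)$ is then constant in $x\in A$. By (S5) and (S3),

$$\begin{aligned}0&=\tilde Q(A_\ell)\{h(A_\ell)-\kappa(A)\}-\tilde Q(A_r)\{h(A_r)-\kappa(A)\}\\&=\tilde Q(A)\,h(A)\,t(A)\,\frac{\tilde\theta(A)-\theta(A)}{\theta(A)\{1-\theta(A)\}}.\end{aligned}$$

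Thus $t(A)=0$ or $\tilde\theta(A)=\theta(A)$.

We now work down from $L$. If $\tilde h(A)=rh(A)$, then $\tilde\kappa(A)=r\kappa(A)$ gives $\tilde t(A)=t(A)$. So either the node laws coincide or both are point masses. In both cases (S3) gives $\tilde h=rh$ at the children. The same argument applies within $R$. Finally,

$$\Lambda(L,R)=\{1-t(L)\}\{1-t(R)\}\rho,$$

so $\tilde\rho=\rho$. ∎

**Proof of Theorem 3: Stability.** The eigenvector step below follows latent structure analysis and second-order source separation (Anderson, 1954; Belouchrani et al., 1997; Bonhomme et al., 2016). The tree supplies the matrices, and Lemma 2 supplies distinct eigenvalues.

Write $\mu=\mu_G^{(2)}$. By (R3), each node $E$ contains nodes $B_{E1},\dots,B_{Em}$ for which $U_E=(Q_c(B_{Ei}))_{i,c}$ is invertible. For disjoint nodes $E,E'$ with smallest common ancestor $A$, equation (S4) gives

$$M_{E,E'}:=\big(\mu(B_{Ei}\times B_{E'j})\big)_{i,j}=U_ED_AU_{E'}^{\mathsf T},\qquad D_A=\operatorname{diag}\{w_c\kappa_c(A)\}.\tag{S7}$$

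For $A\subseteq L$ and $A'\subseteq R$, define

$$\begin{aligned}W_A&=M_{R,A_\ell}M_{A_r,A_\ell}^{-1}M_{A_r,R}=U_RD_\Omega^2D_A^{-1}U_R^{\mathsf T},\\ W_{A'}&=M_{L,A'_\ell}M_{A'_r,A'_\ell}^{-1}M_{A'_r,L}=U_LD_\Omega^2D_{A'}^{-1}U_L^{\mathsf T}.\end{aligned}$$

Then

$$M_{L,R}W_A^{-1}M_{R,L}W_{A'}^{-1}=U_L\operatorname{diag}\{\Lambda_c(A,A')\}U_L^{-1}.\tag{S8}$$

By Lemma 2, the functions $\Lambda_c$ are pairwise distinct. Some finite linear combination $T$ of the matrices (S8) therefore has $m$ distinct real eigenvalues. Fix this combination. It is a smooth function of finitely many rectangle probabilities.

Form the same matrices from $\mu'=\mu^{(2)}_{G'}$, with the same nodes $B_{Ei}$. Identity (S7) holds for every mixture. If $\varepsilon_0$ is small, the finitely many matrices $M'$ involved are invertible. Thus $G'$ has exactly $m$ atoms, the relevant $U'_E$ are invertible, and (S8) holds for $G'$ too.

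Near $T$, the eigenvalues remain real and simple. A matrix $Z'$ of left eigenvectors can be chosen smoothly in $T'$, with value $U_L^{-1}$ at $T$. Label the atoms of $G'$ so that row $c$ of $Z'$ is a nonzero multiple of row $c$ of $(U'_L)^{-1}$. By (S4), for every Borel $B\subseteq R$,

$$Q'_c(B\mid R)=\frac{\sum_iZ'_{ci}\,\mu'(B_{Li}\times B)}{\sum_iZ'_{ci}\,\mu'(B_{Li}\times R)}.\tag{S9}$$

At $G'=G$ the denominator equals $w_c\kappa_c(\Omega)Q_c(R)>0$. Consequently $|Q'_c(B\mid R)-Q_c(B\mid R)|\le C\Delta_{\mathcal B}$, uniformly over $B\in\mathcal B$.

Exchange $L$ and $R$ in (S9), and replace $Z'$ by the inverse of $(Q'_c(B_{Ri}\mid R))_{i,c}$. This gives the same bound for $Q'_c(\cdot\mid L)$, with the same labels.

For $E\in\{L,R\}$, the equations

$$\mu'(B_{Ei}\times\Omega)=\sum_c Q'_c(B_{Ei}\mid E)\,w'_cQ'_c(E),\qquad i=1,\dots,m,$$

form an invertible linear system, whose coefficients are within $C\Delta_{\mathcal I}$ of those for $G$. Its solution $w'_cQ'_c(E)$ is thus within $C\Delta_{\mathcal I}$ of $w_cQ_c(E)$. Adding over $E$ controls $w'_c$, and dividing controls $Q'_c(E)$. This proves the first inequality.

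For the second, (S7) gives $D'_A=(U'_{A_\ell})^{-1}M'_{A_\ell,A_r}(U'_{A_r})^{-\mathsf T}$ once $\Delta_{\mathcal I}$ is small in terms of $A$. Hence $|\kappa'_c(A)-\kappa_c(A)|\le C_A\Delta_{\mathcal I}$. Use $t=1-\kappa/h$ and (S3) along the path from the root to $A$ to obtain the bound for $t$. For larger $\Delta_{\mathcal I}$ it follows from $|t-t'|\le1$ by increasing $C_A$. ∎

**Proof of Theorem 2: Identification from pairs.** Sufficiency is Theorem 3 with $\Delta_{\mathcal I}=0$.

For necessity, let clusters 1 and 2 be twins. By (S3), for $E\in\{L,R\}$ they share the kernel $\kappa_E=\kappa_c/h_c(E)$ on $E\times E$. Let $\mathcal K$ equal $\kappa_L$ on $L\times L$, $\kappa_R$ on $R\times R$, and $\rho^{-1/2}$ elsewhere, where $\rho=\rho_1=\rho_2$. With $Y$ the root split, put

$$N_c=\sqrt{w_c\,\mathbb E_cY^2}\;Q_c(\cdot\mid L)+\sqrt{w_c\,\mathbb E_c(1-Y)^2}\;Q_c(\cdot\mid R).$$

The two clusters contribute $\mathcal K\cdot(N_1\otimes N_1+N_2\otimes N_2)$ to the pair law. This is unchanged when $N_1,N_2$ are replaced by

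$$N_1\cos\omega+N_2\sin\omega,\qquad -N_1\sin\omega+N_2\cos\omega .$$

By (R1), both new measures have positive densities when $\omega$ is small. Let $N$ be either of them. We show that $\mathcal K\cdot(N\otimes N)$ is a positive multiple of the pair law of a Pólya tree.

Put $a=N(L)$, $b=N(R)$ and $w=a^2+b^2+2ab\rho^{-1/2}$. Choose the root law so that

$$\mathbb EY^2=a^2/w,\qquad \mathbb E(1-Y)^2=b^2/w,\qquad \mathbb EY(1-Y)=ab\rho^{-1/2}/w.$$

Such a node law exists, because the implied variance $a^2b^2(1-\rho^{-1})/w^2$ is nonnegative and the last moment is positive.

Within $E\in\{L,R\}$, use the centroid $N(\cdot\mid E)$ and the common concentrations of the twins. At a node with $t>0$, the measures $N_1$ and $N_2$ have the same split, so $N$ has it too. By (S3), the conditional pair kernel is still $\kappa_E$. Moreover, $N(\cdot\mid E)$ is an affine combination of $Q_1(\cdot\mid E)$ and $Q_2(\cdot\mid E)$. By (S5), $\kappa_E$ integrates to one against its square, so the diagonal has no mass. The new tree, given weight $w$, therefore contributes exactly $\mathcal K\cdot(N\otimes N)$.

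Replacing the twins by the two new trees preserves the pair law, and hence the total weight. For small $\omega\ne0$, condition (R3) shows that the new conditional centroids differ from all the original ones. ∎

**Proof of Corollary 1: Root-$k$ estimation.** Rectangles form a Vapnik–Chervonenkis class, so the empirical pair law is within $O_P(k^{-1/2})$ of $\mu_G^{(2)}$, uniformly over them. By Theorem 3, every mixture with fewer than $m$ atoms is at distance more than $\varepsilon_0$ from $G$. Hence $\hat m=m$ with probability tending to one. The triangle inequality then gives $\Delta_{\mathcal I}(G,\hat G)=O_P(k^{-1/2})$, and Theorem 3 applies. ∎

### S4: Posterior contraction

**Proof of Theorem 4: Posterior recovery.** We use the prior mass and testing method of Ghosal et al. (2000). The use of a vanishing total mass follows Ohn and Lin (2023). Constants may depend on $G$, $n$ and $H$.

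Write $\Pi$ for the prior, $\alpha=\alpha_k$ and $\eta=(\log k/k)^{\gamma/(2\gamma+1)}$. Let $f_\phi$ and $f_{G'}$ denote densities of one sample. Let $\bar w_j=\sum_{h>j}w'_h$, and let $G'_m$ be the normalized restriction of $G'$ to its first $m$ atoms. The stick-breaking fractions are independent $\mathrm{Beta}(1,\alpha)$ variables, so

$$\mathbb E_\Pi\,\bar w_j=\{\alpha/(1+\alpha)\}^j\le\alpha^j.\tag{S10}$$

Call a node *active* for an atom if either of its two shrinkage states is not absorbing. The active nodes form a rooted subtree, outside which $(\theta,t)=(1/2,0)$. For each shrinkage prior, the non-absorbed nodes form a multitype branching process with at most two offspring. Its mean matrix is triangular with diagonal entries $2\Gamma_{ii}<1$. The process is subcritical with bounded offspring, so the number of active nodes has an exponential tail under $H$.

*Step 1: prior mass.* For distinct points,

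$$f_{\phi_c}(x_1,\dots,x_n)=\prod_iq_c(x_i)\prod_A\frac{\mathbb E_c\,Y(A)^{a}\{1-Y(A)\}^{b}}{\theta_c(A)^{a}\{1-\theta_c(A)\}^{b}},$$

where $a,b$ count the points in the children of $A$. A factor equals one when $a+b\le1$. By (R1) and the decay of $t_c$, the node parameters lie in a compact subset of $(0,1)\times[0,1)$. By (1), the logarithm of each factor is therefore $O\{t_c(A)\}$. At most $n$ factors at each depth differ from one. In particular, $f_G$ is bounded above and away from zero.

Choose $J$ with $2^J\asymp(k/\log k)^{1/(2\gamma+1)}$. Consider the prior event on which:

- the active nodes of each of the first $m$ atoms are those of depth less than $J$;
- at these nodes, the parameters $(\theta,t)$ of atom $c$ are within $1/k$ of those of $\phi_c$;
- the first $m-1$ stick-breaking fractions are within $1/k$ of those of $G$, and the $m$th exceeds $1-1/k$.

The $\mathrm{Beta}(1,\alpha)$ density is at least $\alpha$, and the requirement on the $m$th fraction has probability $k^{-\alpha}\to1$. By (P1) and (P2), the event has probability at least

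$$\alpha^{m-1}\exp(-C2^J\log k)\ge\alpha^{m-1}\exp(-C'k\eta^2).$$

On this event, $f_{G'}\ge(1-1/k)f_{G'_m}$ and

$$\Big|\log\frac{f_{G'_m}}{f_G}\Big|\le C\Big(2^{-J\gamma}+\frac Jk+2^{-J\delta}\,\mathbf 1\{\text{two points share a node of depth }J\}\Big).$$

The indicator has expectation $O(2^{-J})$ under $f_G$. Since $1+2\delta\ge2\gamma$, the second moment of the log ratio is $O(\eta^2)$. The log ratio is bounded, so the Kullback–Leibler divergence is also $O(\eta^2)$.

Lemma 8.1 of Ghosal et al. (2000) states that, if both quantities are at most $\epsilon^2$ on the support of a probability measure, the likelihood ratio averaged over that measure exceeds $e^{-2k\epsilon^2}$ with probability at least $1-1/(k\epsilon^2)$. Also, $(1-1/k)^k$ is bounded away from zero. Hence, with probability tending to one,

$$\int\prod_{i=1}^k\frac{f_{G'}}{f_G}(X_i)\,d\Pi(G')\ge b_k:=\alpha^{m-1}e^{-C_1k\eta^2}.\tag{S11}$$

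By Fubini's theorem, an event concerning $G'$ and the cluster labels has vanishing posterior probability if its prior probability is $o(b_k)$. The same holds for an event concerning $G'$ if there is a test whose level tends to zero and whose type II error, integrated against $\Pi$ over the event, is $o(b_k)$. Our assumptions on $\alpha$ give $b_k=e^{-o(k)}$ and $k\alpha^m=o(b_k)$.

*Step 2: the number of clusters.* By (S10), the events that $\bar w_m>1/k$, and that some sample is assigned to an atom beyond the $m$th, each have prior probability at most $k\alpha^m$. Both are negligible under the posterior.

The Vapnik–Chervonenkis inequality for rectangles gives a test of $G$ against $\{\Delta_{\mathcal I}(G,G')>\varepsilon_0/2\}$ with uniformly exponentially small errors. This event is negligible too. Theorem 3 now applies to $G'_m$. With posterior probability tending to one, each of the first $m$ weights therefore exceeds $w_*=\min_cw_c/2$.

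The prior probability that these weights all exceed $w_*$ while one of their atoms is unoccupied is at most $m(1-w_*)^k=o(b_k)$. So exactly $m$ clusters are occupied.

*Step 3: the rate.* We may restrict attention to

$$\mathcal E=\{\bar w_{m-1}\ge w_*,\ \bar w_m\le1/k\}.$$

By (S10), $\Pi(\mathcal E)\le\alpha^{m-1}/w_*$, which cancels the power of $\alpha$ in $b_k$.

Let $\mathcal E'\subseteq\mathcal E$ be the event that each of the first $m$ atoms also has at most $N=\lceil C_2k\eta^2\rceil$ active nodes. Atoms and weights are independent under the prior. The exponential tail bound thus gives $\Pi(\mathcal E\setminus\mathcal E')=o(b_k)$ when $C_2$ is large.

There are at most $4^{N+1}$ rooted subtrees with at most $N$ nodes. At each node, the probabilities with which up to $n$ points are sent to the children are Lipschitz in $(\theta,t)\in[0,1]^2$, by (1). Coupling node by node shows that changing every parameter on such a tree by at most $\zeta$ changes $f_\phi$ by at most $CN\zeta$ in $L_1$. Discretizing these parameters and the first $m$ weights, we can cover $\{f_{G'}:G'\in\mathcal E'\}$ by $\exp(CN\log k)$ balls of $L_1$ radius $C/k$.

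Put $r_k=M\eta\sqrt{\log k}$. For each centre $f$ with $\|f-f_G\|_1>r_k/2$, apply Hoeffding's inequality to the empirical frequency of $\{f>f_G\}$. Combining these tests gives a test of $G$ against $\mathcal E'\cap\{\|f_{G'}-f_G\|_1>r_k\}$. Its level is at most $\exp(CN\log k-ckr_k^2)$, which tends to zero for large $M$. Its integrated type II error is at most $\Pi(\mathcal E)e^{-ckr_k^2}=o(b_k)$.

The posterior therefore concentrates where $\|f_{G'_m}-f_G\|_1\le r_k+2/k$. Marginalizing to two observations bounds $\Delta_{\mathcal B}(G,G'_m)$ by the same quantity, with $\mathcal B$ the Borel sets. Since $r_k=o(\varepsilon_k)$, Theorem 3 completes the proof. ∎
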